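# Sharp minimax deconvolution of a pointmass and a completely monotone density under normal errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mutation effects are often modelled by a pointmass at zero and an exponential distribution. We replace the exponential by an arbitrary mixture of exponentials, that is, by a completely monotone density. The observations are independent and contain normal errors of known variance. At each fixed positive point, the minimax mean squared error for the generalised density is $\exp\{-(c+o(1))(\log n)^{5/6}\}$. This is smaller than every power of $1/\log n$ and larger than every power of $1/n$. Under a uniform bound on the density of the positive effects, the minimax mean squared error for the pointmass is $(c'+o(1))(\log n)^{-5}$. Both constants are given in terms of one absolute number, defined by an obstacle problem. We also give closed form estimators that attain the exponents $5/6$ and $5$, without the sharp constants.

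**Keywords:** completely monotone density; deconvolution; discrete component; exponential mixture; minimax risk

**AMS Subject Classification:** 62G07; 62G20; 62C20

## 1. Introduction

A silent mutation leaves fitness unchanged, a deleterious one lowers it, and in either case the effect is measured with error. Biologists commonly describe the deleterious effects by an exponential or gamma law. Lee, Shen, Burch and Marron [1] questioned such fits, and proposed Fourier estimators for a pointmass together with an unrestricted density. This generality is expensive. With normal errors, their bound on the mean squared error (MSE) is at best of order $1/\log n$. We ask what can be achieved between these two models, if the exponential shape is kept but its mean may vary arbitrarily among mutations.

The existing theory gives little guidance. Logarithmic rates are optimal over the usual smoothness classes [2]. Gugushvili, van Es and Spreij [3] showed that the minimax MSE for a pointmass under normal errors has order $(\log n)^{-(s+1/2)}$ when the continuous component has Sobolev smoothness $s$. A mixture of exponentials has a jump or a pole at zero, so that $s<1/2$, and their bound is again no better than $1/\log n$. The faster rates of Butucea and Tsybakov [4] require an exponentially decreasing characteristic function, which these mixtures never have. Boundaries, shape constraints and jumps are studied in [5–7]. Carpentier *et al.* [8] found that a one-sided constraint produces a power $3/2$ of the logarithm in a related location problem. Brown and Grabovsky [9] studied deterministic extrapolation of completely monotone functions. We know of no minimax result for the model considered here.

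A silent mutation can be viewed as an exponential effect with mean zero. We therefore let $X=\Theta E$, where $E$ is standard exponential and $\Theta$ is independent of $E$, with an unknown distribution $G$ on $[0,\infty)$. The generalised density of $X$ is $f_X=p\delta_0+(1-p)f_{\rm c}$, where

$$p=G(\{0\}),\qquad f_X(x)=(1-p)f_{\rm c}(x)=\int_{\theta>0}\theta^{-1}e^{-x/\theta}\,dG(\theta),\quad x>0. \tag{1}$$

By Bernstein's theorem, $f_{\rm c}$ ranges over all completely monotone densities. We observe $n$ independent copies of $Y=X+Z$, where $Z\sim\mathcal N(0,1)$ is independent of $X$. Any other known error variance reduces to this case by scaling.

Let $\mathcal G$ be the class of all $G$. For $0<\alpha\le1$ and $M>0$, put

$$\mathcal G_\alpha(M)=\Big\{G:\int_{\theta>0}\theta^{-\alpha}\,dG(\theta)\le M\Big\}.$$

In particular, $\mathcal G_1(M)$ is the class on which $f_X(0+)\le M$. We show that there is an absolute constant $\kappa$ such that the minimax MSE is

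$$\exp\Big\{-(3+o(1))\Big(\frac{\kappa^2x}{4}\Big)^{1/3}(\log n)^{5/6}\Big\}\quad\text{for } f_X(x),\ x>0\text{ fixed, over }\mathcal G,$$

$$(1+o(1))\,\frac{4M^2}{\kappa^4(\log n)^5}\quad\text{for } p \text{ over }\mathcal G_1(M).$$

Several of our tools are borrowed. The reduction to a Hellinger modulus is due to Donoho and Liu [10], and Polyanskiy and Wu [11] evaluated such moduli in other problems by complex analysis. Chebyshev polynomials are combined with empirical Laplace transforms in [8], and polynomial estimators for exponential mixtures without noise appear in [12]. Our lower bounds use Foster's reactance theorem [13] and geometrically spaced zeros in the manner of Newman [14].

Section 2 gives the estimators and the minimax results. Section 3 discusses the exponential and gamma cases, and Section 4 contains the proofs. The paper is theoretical and reports no simulations.

## 2. The estimators and the minimax risks

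Write $\ell=\log n$. For a finite signed measure $\mu$ on $[0,\infty)$, let

$$L_\mu(s)=\int\frac{d\mu(\theta)}{1+s\theta}.$$

Then $L_G$ is the Laplace transform of $X$. Put $V_s(y)=\exp(-sy-s^2/2)$. Since $X\ge0$, the normal moment generating function gives

$$EV_s(Y)=L_G(s),\qquad E|V_s(Y)|^2\le e^{|s|^2},\qquad \operatorname{Re}s\ge0. \tag{2}$$

### 2.1. Estimation of the pointmass

Let $a=\ell^{1/2}/4$ and $k=\lceil\ell/8\rceil$. With $\mathrm{He}_j$ denoting the probabilists' Hermite polynomials, define

$$U_j(y)=\frac{a^j}{j!}\,e^{-ay-a^2/2}\,\mathrm{He}_j(y+a).$$

To a real polynomial $Q(\xi)=\sum_{j=0}^kq_j\xi^j$ we attach the statistic

$$\hat T(Q)=\frac1n\sum_{i=1}^n\sum_{j=0}^kq_jU_j(Y_i).$$

**Lemma 1.** *Put $\xi=a\theta/(1+a\theta)$. There is an absolute constant $C$ such that, for every $G\in\mathcal G$,*

$$E\hat T(Q)=\int(1-\xi)Q(\xi)\,dG(\theta),\qquad \operatorname{Var}\hat T(Q)\le Cn^{-1/4}\max_{[0,1]}Q^2 .$$

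To isolate the pointmass we need a polynomial concentrated at $\xi=0$. We take $\hat p=\hat T(Q_0)$, where $Q_0$ is the Fejér polynomial of degree $k-1$, defined by

$$Q_0(\sin^2\phi)=\Big(\frac{\sin k\phi}{k\sin\phi}\Big)^2 .$$

**Theorem 1.** *For every $0<\alpha\le1$ and $M>0$,*

$$\sup_{G\in\mathcal G_\alpha(M)}E(\hat p-p)^2=O\big((\log n)^{-5\alpha}\big).$$

The estimator uses neither $\alpha$ nor $M$.

### 2.2. Estimation of the density

Fix $x>0$. Let $F_x(\xi)=a\xi^{-1}\exp\{-ax(1-\xi)/\xi\}$, with $F_x(0)=0$, so that $(1-\xi)F_x(\xi)=\theta^{-1}e^{-x/\theta}$. Let $Q_x$ be the partial sum of degree $k$ of the Chebyshev series of $F_x$ on $[0,1]$. We take $\hat f_X(x)=\hat T(Q_x)$.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for each fixed $x>0$ and all large $n$,*

$$\sup_{G\in\mathcal G}E\big(\hat f_X(x)-f_X(x)\big)^2\le\exp\{-c\,x^{1/3}(\log n)^{5/6}\}.$$

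### 2.3. Sharp asymptotics of the minimax risks

We first define $\kappa$. Let

$$\mathbb H=\{\operatorname{Re}z>0\},\qquad K=\{0<|z|\le1,\ |\arg z|\le\pi/4\},\qquad \psi(z)=\tfrac12(1-|z|^4).$$

**Lemma 2.** *Among the nonnegative superharmonic functions on $\mathbb H$ that are at least $\psi$ on $K$, there is a smallest one, $H$. There is a constant $\kappa\in(0.28,0.51)$ such that, uniformly in $\mathbb H$ as $|z|\to\infty$,*

$$H(z)=\kappa\operatorname{Re}(1/z)\,\{1+O(1/|z|)\}. \tag{3}$$

Put

$$\tau_n=\kappa(\log n)^{5/4}.$$

For a functional $T$ and a class $\mathcal C$, write $\mathcal R_n(T,\mathcal C)=\inf_{\tilde T}\sup_{G\in\mathcal C}E(\tilde T-T(G))^2$, where the infimum is over all estimators.

**Theorem 3.** *For every $M>0$,*

$$\mathcal R_n\big(p,\mathcal G_1(M)\big)=(1+o(1))\,4M^2\tau_n^{-4}.$$

*For $0<\alpha<1$, the risk $\mathcal R_n(p,\mathcal G_\alpha(M))$ has exact order $(\log n)^{-5\alpha}$.*

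**Theorem 4.** *Fix $x>0$, and suppose that $\mathcal G_1(M)\subset\mathcal C\subset\mathcal G$ for some $M>0$. If $T$ is either $f_X(x)$ or $P(X>x)$, then*

$$\log\mathcal R_n(T,\mathcal C)=-(3+o(1))\big(x\tau_n^2/4\big)^{1/3}.$$

*Remark 1.* The exponents have an informal explanation. Near the origin, the data determine the distribution of $\sqrt\Theta$ up to frequency $\tau_n$. Means of order $\tau_n^{-2}$ are therefore confused with zero. The function $u\mapsto e^{-x/u^2}$ is smooth but not analytic at zero, and the error of approximating it with frequencies below $\tau_n$ is exponentially small in $\tau_n^{2/3}$.

*Remark 2.* We have no closed form for $\kappa$. The estimators that attain the sharp constants are built from tests, and are less explicit than $\hat p$ and $\hat f_X$.

The normalised density $f_{\rm c}$ is much harder to estimate than $f_X$, because it inherits the difficulty of $p$.

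**Corollary 1.** *Fix $x>0$, $0<\alpha\le1$, $M>0$ and $0<p^*<1$. Over $\mathcal G_\alpha(M)\cap\{p\le p^*\}$, the minimax MSE for $f_{\rm c}(x)$ has exact order $(\log n)^{-5\alpha}$. This order is attained by $\hat f_X(x)/(1-\min(\hat p,p^*))$.*

## 3. Examples

### 3.1. Case 1: an exponential distribution and the pointmass

Let

$$G_0=p_0\delta_0+(1-p_0)\delta_{\theta_0},\qquad 0<p_0<1,\quad\theta_0>0. \tag{4}$$

The third simulation in [1] has $p_0=1/2$ and $\theta_0=1$. For $\theta_0=1$, the Fourier estimator of the pointmass with cut-off $T$ has bias $(1-p_0)T^{-1}\arctan T$, by Lemma 1 of [1]. The consistency condition of that paper forces $T=O(\ell^{1/2})$, so this bias is at least of order $\ell^{-1/2}$. The bias of $\hat p$ is $O(\ell^{-5/2})$. The comparison is asymptotic, since $a$ and $k$ were not tuned for small samples.

All our lower bounds use pairs of distributions that converge to $G_0$ in total variation. Thus the rate in Theorem 4 cannot be improved on any fixed total variation neighbourhood of $G_0$, however small.

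### 3.2. Case 2: a gamma distribution and the pointmass

A gamma density with shape $\beta<1$ is completely monotone and unbounded. For $\alpha<1$,

$$E(X^{-\alpha};X>0)=\Gamma(1-\alpha)\int_{\theta>0}\theta^{-\alpha}\,dG,$$

so Theorem 1 applies with any $\alpha<\beta$. Some condition near zero is needed for uniform estimation of $p$, since $G=\delta_\theta$ becomes indistinguishable from $\delta_0$ as $\theta\downarrow0$. Theorems 2 and 4 need no such condition.

## 4. Theoretical proofs

### 4.1. The closed form estimators

*Proof of Lemma 1.* The Hermite generating function gives $\sum_jz^jU_j=V_{a(1-z)}$. Hence $U_j$ is the $j$th Fourier coefficient of $V_{a(1-z)}$ on the circle $|z|=1$. On that circle, $s=a(1-z)$ satisfies $\operatorname{Re}s\ge0$ and $|s|\le2a$, and

$$L_G(s)=\int\frac{1-\xi}{1-z\xi}\,dG.$$

By (2), Fubini's theorem and Minkowski's inequality, $EU_j(Y)=\int(1-\xi)\xi^j\,dG$ and $EU_j(Y)^2\le e^{4a^2}=n^{1/4}$.

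Bernstein's inequality for the growth of polynomials gives $|Q(z)|\le(3+2\sqrt2)^k\max_{[0,1]}|Q|$ on $|z|=1$. Therefore $|q_j|\le6^k\max_{[0,1]}|Q|$, and the variance is at most $n^{-3/4}(k+1)^236^k\max_{[0,1]}Q^2$. Finally, $36^k\le36\,n^{0.45}$. ∎

*Proof of Theorem 1.* We have $Q_0(0)=1$ and $0\le Q_0(\xi)\le\min\{1,1/(k^2\xi)\}$ on $(0,1]$. Since $\xi/(1-\xi)=a\theta$,

$$0\le(1-\xi)Q_0(\xi)\le\min\{1,(ak^2\theta)^{-1}\}\le(ak^2\theta)^{-\alpha},\qquad\theta>0.$$

By Lemma 1, the bias lies in $[0,M(ak^2)^{-\alpha}]$ and the variance is $O(n^{-1/4})$. Since $ak^2\asymp\ell^{5/2}$, the result follows. ∎

*Proof of Theorem 2.* Let $\phi$ be real with $u=|\sin\phi|>0$. On the disc $|z-\phi|\le u/4$ we have $|\sin z-\sin\phi|\le0.26u$. Consequently $\operatorname{Re}(\sin z)^{-2}\ge1/(2u^2)$ and $|\sin z|^{-2}\le2/u^2$ there. For $j\ge2$, Cauchy's estimate gives

$$\Big|\frac{d^j}{d\phi^j}F_x(\sin^2\phi)\Big|\le2ae^{ax}j!\,4^ju^{-j-2}e^{-ax/(2u^2)}\le\frac{2j}{x}e^{ax}\Big(\frac{4j^{3/2}}{\sqrt{ax}}\Big)^j,$$

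where the last step maximises over $u$. The function $F_x(\sin^2\phi)$ is smooth, and its expansion in the functions $\cos2m\phi$ is the Chebyshev series of $F_x$. Integrating by parts $j$ times and summing over $m>k$, we obtain

$$\max_{[0,1]}|F_x-Q_x|\le\frac{4jk}{x}e^{ax}\Big(\frac{2j^{3/2}}{k\sqrt{ax}}\Big)^j .$$

Take $j=\lfloor(axk^2)^{1/3}/4\rfloor\asymp x^{1/3}\ell^{5/6}$. The bracket is at most $1/4$, and $ax=O(\ell^{1/2})$. This bounds the bias as required. Since $\max F_x\le e^{ax}/x$, Lemma 1 bounds the variance by $n^{-1/4+o(1)}$. ∎

### 4.2. The constant $\kappa$

The Green function of $\mathbb H$ is

$$g(z,\zeta)=\log\Big|\frac{z+\bar\zeta}{z-\zeta}\Big|=\frac12\log\Big(1+\frac{4\operatorname{Re}z\operatorname{Re}\zeta}{|z-\zeta|^2}\Big).$$

It is unchanged when both arguments are multiplied by the same positive number. If $|\arg z|\le\pi/4$ and $r/2\le|z|\le r$, then $|z-r|\le r$, and so

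$$g(z,r)\ge\tfrac12\log(1+\sqrt2)>\tfrac14. \tag{5}$$

*Proof of Lemma 2.* We use standard facts of potential theory [15]. The family contains the constant $1/2$. The lower semicontinuous regularisation $H$ of its infimum is superharmonic, and $H\ge\psi$ in the interior of $K$. At a point $z$ on a straight side of $K$ with $|z|<1$, the mean value inequality on shrinking discs and lower semicontinuity give $H(z)\ge\{H(z)+\psi(z)\}/2$. Also $\psi=0$ on $|z|=1$. Thus $H$ belongs to the family and is its smallest member. Poisson modification shows that $H$ is harmonic outside $K$.

By (5), the Green potential $2\sum_{j\ge0}g(\cdot,2^{-j})$ belongs to the family, so it dominates $H$. The Riesz decomposition of $H$ therefore has no harmonic part, and

$$H(z)=\int_Kg(z,\zeta)\,dm(\zeta) \tag{6}$$

for a positive measure $m$. Like $H$, this measure is symmetric under conjugation. Uniformly in $\zeta\in K$,

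$$g(z,\zeta)=2\operatorname{Re}\zeta\,\operatorname{Re}(1/z)\{1+O(1/|z|)\}.$$

This proves (3), with $\kappa=2\int\operatorname{Re}\zeta\,dm$.

To bound $\kappa$ from above, let $\omega_r$ equal 1 on $\mathbb H\cap\{|z|\le r\}$, and equal the harmonic measure of the semicircle in the rest of $\mathbb H$. It is superharmonic, and the map $z\mapsto z-r^2/z$ shows that $\omega_r(z)\sim4r/(\pi z)$ as $z\to+\infty$. The function $\int_0^12r^3\omega_r\,dr$ belongs to the family. Hence $\kappa\le8/(5\pi)<0.51$.

To bound $\kappa$ from below, remove from $\mathbb H$ the two segments $\{|\arg z|=\pi/4,\ |z|^2\le b\}$, where $b^2=3/8$. The map $W=\{(z^4+b^2)^{1/2}-b\}^{1/2}$, with $W\sim z$ at infinity, sends the remaining domain conformally onto $\mathbb H$. The segments correspond to $W=iy$ with $y^2\le2b$, where $\psi=(1-2by^2+y^4)/2$. By the minimum principle, $H$ dominates the Poisson integral of these values. Thus

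$$\kappa\ge\frac1\pi\int_0^{\sqrt{2b}}(1-2by^2+y^4)\,dy=\frac4{5\pi}\Big(\frac32\Big)^{1/4}>0.28 .$$

This completes the proof. ∎

### 4.3. The sharp upper bounds

Let $d(G_1,G_2)^2=\int(\sqrt{f_1}-\sqrt{f_2})^2$, where $f_j$ is the density of $Y$ under $G_j$. The next lemma is the argument of [10].

**Lemma 3.** *Let $T$ be affine and bounded on a convex class $\mathcal C$. Let $\omega$ be the supremum of $|T(G_1)-T(G_2)|$ over pairs in $\mathcal C$ with $d(G_1,G_2)\le\ell/\sqrt n$. Then $\mathcal R_n(T,\mathcal C)^{1/2}\le\omega/2+O(1/n)$.*

*Proof.* Suppose that two convex sets of densities are at Hellinger distance at least $\delta$. Then the infimum, over tests based on $n$ observations, of the sum of the two maximal error probabilities is at most $(1-\delta^2/2)^n$ [16, Section 16.4].

Let $|T|<A$, with $A$ an integer. For each $t\in n^{-1}\mathbb Z\cap[-A,A]$, choose a test of $\{T\le t\}$ against $\{T>t+\omega\}$ with error probabilities at most $2e^{-\ell^2/2}$. If one of the sets is empty, use the constant test that rejects it. Let $\hat t$ be the smallest $t$ for which $\{T\le t\}$ is accepted. When no test errs, $\hat t-1/n<T\le\hat t+\omega$. The probability that some test errs is $O(ne^{-\ell^2/2})$. Hence $\hat t+\omega/2$ has the required risk. ∎

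**Lemma 4.** *Fix $\varepsilon\in(0,1/2)$. For all large $n$, and all $G_1,G_2\in\mathcal G$ with $d(G_1,G_2)\le\ell/\sqrt n$, the function*

$$\Delta(v)=\int\frac{v}{v^2+\theta}\,d(G_1-G_2)(\theta)$$

*satisfies*

$$|\Delta(v)|\le\frac4{\operatorname{Re}v}\exp\{-(1-\varepsilon)\tau_n\operatorname{Re}v\},\qquad v\in\mathbb H,\quad|v|\le\ell^{-1/3}.$$

*Proof.* Put $D=L_{G_1-G_2}$ and $\ell_0=\ell-2\log(2\ell)$. By (2) and the Cauchy–Schwarz inequality,

$$|D(s)|\le2d(G_1,G_2)e^{|s|^2/2}\le e^{-(\ell_0-|s|^2)/2},\qquad\operatorname{Re}s\ge0. \tag{7}$$

We have $\Delta(1/w)=wD(w^2)$. Also $\Delta=m_1-m_2$, where

$$m_j(v)=\frac12\int\Big(\frac1{v+i\sqrt\theta}+\frac1{v-i\sqrt\theta}\Big)dG_j(\theta).$$

On $\mathbb H$, these functions satisfy $\operatorname{Re}m_j>0$ and $|m_j(v)|\le1/\operatorname{Re}v$.

Fix $v_0\in\mathbb H$ with $|v_0|\le\ell^{-1/3}$, and put $b=1/\operatorname{Re}v_0\ge\ell_0^{1/4}$. For $w\in\mathbb H$, define

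$$\Phi(w)=\frac b{b+m_2}-\frac b{b+m_1}=\frac{b\Delta}{(b+m_1)(b+m_2)},$$

with the right sides evaluated at $v=1/w$. Each $b/(b+m_j)$ lies in the disc with diameter $[0,1]$, so $|\Phi|\le1$. For $|w|\le\ell_0^{1/4}$ we also have $|\Phi(w)|\le|\Delta(1/w)|/b\le|D(w^2)|$.

We may assume that $\Phi\not\equiv0$. Then $-\ell_0^{-1}\log|\Phi(\ell_0^{1/4}z)|$ is nonnegative and superharmonic, and by (7) it is at least $\psi$ on $K$. It therefore dominates $H$. Applying (3) at $z=\ell_0^{-1/4}/v_0$, where $|z|\ge\ell^{1/12}$, gives

$$|\Phi(1/v_0)|\le\exp\{-(1-\varepsilon)\tau_n\operatorname{Re}v_0\}.$$

Since $|b+m_j(v_0)|\le2b$, we have $|\Delta(v_0)|\le4b|\Phi(1/v_0)|$. ∎

In the next two proofs, $G_1$ and $G_2$ are as in Lemma 4, and all bounds are uniform over such pairs.

*Proof of the upper bounds in Theorem 3.* Theorem 1 covers $\alpha<1$. For $\alpha=1$, put $t=(1-2\varepsilon)\tau_n$ and $\rho=1/\ell$, and consider the even entire function

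$$J(u)=\Big(\frac{\sin(tu/2)}{tu/2}\Big)^2e^{-u^2/\rho^2}.$$

For real $y$, it satisfies $|J(y\pm i\rho)|\le\exp(t\rho+1-y^2/\rho^2)$. Apply Cauchy's formula in the strip $|\operatorname{Im}u|<\rho$, average over the two points $\pm\sqrt\theta$, and integrate in $\theta$. This yields

$$\Big|\int J(\sqrt\theta)\,d(G_1-G_2)\Big|\le\frac1\pi\int_{-\infty}^\infty e^{t\rho+1-y^2/\rho^2}|\Delta(\rho+iy)|\,dy .$$

By Lemma 4, the range $|y|\le\ell^{-1/3}/2$ contributes $O(\exp(-\varepsilon\kappa\ell^{1/4}))$. The remaining range contributes less, because there $|\Delta|\le2/\rho$ and $y^2/\rho^2\ge\ell^{4/3}/4$, while $t\rho=O(\ell^{1/4})$.

Now $J(0)=1$ and $0\le J(\sqrt\theta)\le4/(t^2\theta)$. For $G_1,G_2\in\mathcal G_1(M)$, both integrals $\int_{\theta>0}J(\sqrt\theta)\,dG_j$ therefore lie in $[0,4M/t^2]$. Hence the two pointmasses differ by at most $(1+o(1))4M/t^2$. Apply Lemma 3 and let $\varepsilon\downarrow0$. ∎

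*Proof of the upper bound in Theorem 4.* It suffices to take $\mathcal C=\mathcal G$. Let $\Gamma$ consist of the rays $\arg s=\pm2\pi/3$, $|s|\ge\ell^{2/3}$, joined by the circular arc through the positive axis and oriented upwards. On $\Gamma$ we have $|1+s\theta|\ge\sqrt3/2$. Put $D=L_{G_1-G_2}$. By the residue theorem and Fubini's theorem, the differences between the two values of $f_X(x)$ and of $P(X>x)$ are, respectively,

$$\frac1{2\pi i}\int_\Gamma e^{sx}D(s)\,ds\qquad\text{and}\qquad-\frac1{2\pi i}\int_\Gamma e^{sx}D(s)\,\frac{ds}s. \tag{8}$$

With $t=(1-\varepsilon)\tau_n$, Lemma 4 gives $|D(s)|\le8\exp(-t|s|^{-1/2}/2)$ on $\Gamma$. The arc therefore contributes $O(\exp(-c\ell^{11/12}))$ for some $c>0$.

Put $R=(t/(2x))^{2/3}$ and $N=xR=(xt^2/4)^{1/3}$. On the rays, at $|s|=Rr$,

$$|e^{sx}D(s)|\le8\exp\{-N(r+2r^{-1/2})/2\}.$$

The minimum of $r+2r^{-1/2}$ is 3, so the rays contribute $O(Re^{-3N/2})$. Since $N\asymp\ell^{5/6}$, the result follows from Lemma 3 on letting $\varepsilon\downarrow0$. ∎

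### 4.4. The lower bounds

Fix $G_0$ as in (4), put $\lambda=2/\theta_0$, and fix $\varepsilon\in(0,1/8]$. We call

$$B(w)=\prod_j\frac{w-\zeta_j}{w+\zeta_j}$$

*admissible* if its zeros form a finite multiset in $\mathbb H$ that is closed under conjugation and contains $\sqrt\lambda$. In that case $-\log|B(w)|=\sum_jg(w,\zeta_j)>0$ on $\mathbb H$. We write $\tau=2\sum_j\zeta_j$.

**Lemma 5.** *For all large $n$ there is an admissible $B$ with*

$$\max_j|\zeta_j|=O(\ell^{1/4}),\qquad\sum_j|\zeta_j|^3=O(\ell^{7/4}),\qquad\tau\asymp\ell^{5/4},\qquad\tau\le(1+C\varepsilon)\tau_n,$$

*where $C$ is absolute, such that*

$$|B(w)|\le n^{-(1+\varepsilon)/2}e^{|w|^4/2}\qquad\text{for } w\in\mathbb H,\ \operatorname{Re}(w^2)\ge\lambda/2. \tag{9}$$

*Moreover, uniformly in $|w|\ge\ell^{1/3}$,*

$$\log B(w)=-(1+o(1))\,\tau/w. \tag{10}$$

*Proof.* Let $K_\varepsilon=K\cap\{|z|\ge\varepsilon\}$. By (6), the continuous functions $\int_{|\zeta|\ge1/j}\min\{g(z,\zeta),j\}\,dm(\zeta)$ increase to $H(z)$ as $j\to\infty$. By compactness, one of them exceeds $\psi-\varepsilon$ throughout $K_\varepsilon$. Its kernel is uniformly continuous, and its measure is finite with compact support in $\mathbb H$. Discretising this measure gives a finitely supported measure $m'$ on $K$, symmetric under conjugation, with

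$$\int g(z,\zeta)\,dm'(\zeta)>\psi(z)-\varepsilon\quad\text{on }K_\varepsilon,\qquad2\int\operatorname{Re}\zeta\,dm'\le\kappa+\varepsilon .$$

Put $\ell_1=(1+4\varepsilon)\ell$, and give $B$ the following zeros:

1. $\ell_1^{1/4}\zeta$, with multiplicity $\lceil\ell_1m'(\{\zeta\})\rceil$, for each atom $\zeta$ of $m'$;
2. each number $\varepsilon2^{-j}\ell_1^{1/4}$, $j\ge0$, that is at least $\sqrt{\lambda/2}$, with multiplicity $\lceil2\ell_1\rceil$;
3. $\sqrt\lambda$.

Then $4\varepsilon\ell_1^{5/4}\le\tau\le(\kappa+9\varepsilon+o(1))\ell_1^{5/4}$, and the bounds on the zeros are immediate. The expansion $\log B(w)=-\tau/w+O(\sum_j|\zeta_j|^3/|w|^3)$ gives (10).

Let $w$ be as in (9), and put $z=\ell_1^{-1/4}w$. We have

$$-\log|B(w)|\ge\ell_1\{\psi(z)-\varepsilon\}.$$

Indeed, the right side is negative for $|z|>1$. For $z\in K_\varepsilon$ the first group of zeros suffices, and for $|z|<\varepsilon$ the second group suffices by (5). Since $\ell_1(1-2\varepsilon)\ge(1+\varepsilon)\ell$, this proves (9). ∎

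The next lemma turns $B$ into two mixing measures.

**Lemma 6.** *For every admissible $B$ there are finitely supported positive measures $\nu_\pm$ on $[0,1/\lambda]$, each of mass $\lambda^{-1/2}$, such that $\nu_+(\{0\})=2/\tau$, $\nu_-(\{0\})=0$ and*

$$\int_{\theta>0}\frac{d\nu_+}\theta=\frac\tau6-\frac{4\sum_j\zeta_j^3}{3\tau^2},\qquad\int_{\theta>0}\frac{d\nu_-}\theta=\frac\tau2 .$$

*With $w=\sqrt{s+\lambda}$, the function $D=L_{\nu_+-\nu_-}$ is*

$$D(s)=\frac{4B(w)}{w\{1-B(w)^2\}}. \tag{11}$$

*For a constant $C_\lambda$ depending only on $\lambda$,*

$$|D(s)|\le C_\lambda|B(w)|\qquad\text{when }|\arg w|\le3\pi/8,\ |w|^2\ge\lambda/2. \tag{12}$$

*Proof.* The real rational functions $(1\pm B)/(1\mp B)$ have positive real part on $\mathbb H$. They are odd, because $B(-w)=1/B(w)$. Their poles therefore lie on the imaginary axis or at infinity, and are simple with positive coefficients. This is Foster's theorem [13]. Partial fractions give

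$$A_\pm(s):=\frac1w\,\frac{1\pm B(w)}{1\mp B(w)}=d_\pm+\sum_j\frac{c_j^\pm}{s+\lambda_j^\pm},\qquad d_\pm\ge0,\quad c_j^\pm>0,\quad\lambda_j^\pm\ge\lambda .$$

Thus $A_\pm=L_{\nu_\pm}$ for $\nu_\pm=d_\pm\delta_0+\sum_j(c_j^\pm/\lambda_j^\pm)\delta_{1/\lambda_j^\pm}$. The masses are $A_\pm(0)=\lambda^{-1/2}$, since $B(\sqrt\lambda)=0$. Subtraction gives (11).

As $w\to\infty$, we have $wA_+=\coth z$ and $wA_-=\tanh z$, where

$$z=-\tfrac12\log B=\frac\tau{2w}+\frac{\sum_j\zeta_j^3}{3w^3}+O(w^{-5}).$$

Consequently

$$A_+=\frac2\tau+\Big(\frac\tau6-\frac{4\sum_j\zeta_j^3}{3\tau^2}\Big)w^{-2}+O(w^{-4}),\qquad A_-=\frac\tau2w^{-2}+O(w^{-4}).$$

These expansions identify $d_\pm$ and $\sum_jc_j^\pm=\int_{\theta>0}\theta^{-1}d\nu_\pm$.

In the region of (12), $|s+\lambda_j^\pm|=|w^2+(\lambda_j^\pm-\lambda)|\ge c\lambda_j^\pm$ for an absolute $c>0$. So $|D|$ is bounded there by a constant depending only on $\lambda$. This proves (12) where $|B|>1/2$, and (11) proves it where $|B|\le1/2$. ∎

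**Lemma 7.** *Let $\mu_\pm$ be positive measures on $[0,1/\lambda]$, depending on $n$, with a common mass $\eta_n\to0$. Suppose that, for some constant $C$,*

$$|L_{\mu_+-\mu_-}(s)|\le\ell^Cn^{-(1+\varepsilon)/2}e^{|s+\lambda|^2/2},\qquad\operatorname{Re}s\ge-\lambda/2 .$$

*Put $G_\pm=(1-\eta_n)G_0+\mu_\pm$. Then $n\,d(G_+,G_-)^2\to0$. If $G_\pm\in\mathcal C$, then for every functional $T$,*

$$\mathcal R_n(T,\mathcal C)\ge(\tfrac14-o(1))\{T(G_+)-T(G_-)\}^2. \tag{13}$$

*Proof.* Let $f_\pm$ be the densities of $Y$. For $b\ge-\lambda/2$, Fourier inversion gives

$$f_+(y)-f_-(y)=\frac1{2\pi}\int_{-\infty}^\infty e^{sy+s^2/2}L_{\mu_+-\mu_-}(s)\,dt,\qquad s=b+it.$$

Suppose also that $b\le\sqrt\ell$. For $|t|\le2\sqrt\ell$ we use the hypothesis, noting that $|s+\lambda|^2=b^2+t^2+O(\sqrt\ell)$. For $|t|>2\sqrt\ell$ we use $|L_{\mu_+-\mu_-}|\le4\eta_n$. Uniformly in $b$ and $y$, we obtain

$$|f_+(y)-f_-(y)|\le n^{-(1+\varepsilon)/2+o(1)}e^{by+b^2}.$$

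For $y>0$, take $b=-1/\theta_0$, and note that $f_+(y)\ge ce^{-y/\theta_0}$. For $-2\sqrt\ell\le y\le0$, take $b=-y/2$, and note that $f_+(y)\ge ce^{-y^2/2}$. Here $c>0$ depends only on $G_0$. Since $X\ge0$, the event $Y<-2\sqrt\ell$ has probability at most $n^{-2}$ under both laws. Hence

$$d(G_+,G_-)^2\le2n^{-2}+\int_{-2\sqrt\ell}^\infty\frac{(f_+-f_-)^2}{f_+}\le n^{-1-\varepsilon+o(1)}.$$

The total variation distance between the two sample distributions thus tends to zero. Inequality (13) follows by averaging the two risks and using $(u-T(G_+))^2+(u-T(G_-))^2\ge\{T(G_+)-T(G_-)\}^2/2$ for all real $u$. ∎

From now on, $B$ is the product in Lemma 5, and $\nu_\pm$ and $D$ are given by Lemma 6.

*Proof of the lower bounds in Theorem 3.* Choose $\theta_0$ so that $M'=M-(1-p_0)\theta_0^{-\alpha}>0$.

First let $\alpha=1$, and take $\mu_\pm=(2M'/\tau)\nu_\pm$. Since $\sum_j|\zeta_j|^3=o(\tau^3)$, Lemma 6 shows that $G_\pm\in\mathcal G_1(M)$ for large $n$. Lemma 7 applies by (9) and (12). The pointmasses differ by $4M'/\tau^2$, so the risk is at least $(4-o(1))M'^2/\tau^4$. Let $\varepsilon\downarrow0$, and then $\theta_0\to\infty$.

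Now let $\alpha<1$. By Lemma 6,

$$D(s)=\frac2\tau+\sum_j\frac{c_j}{s+\lambda_j},\qquad\sum_j|c_j|\le\tau.$$

For $|w|\ge\tau/2$, (10) gives $0<|\log B(w)|<\pi$, so $B(w)^2\ne1$. By (11), every $\lambda_j$ is therefore at most $\lambda+\tau^2/4\le\tau^2/2$.

Partial fractions now give $sD(s)/(s+\tau^2)=L_\nu(s)$, where

$$\nu=\frac2\tau\delta_0-\sum_j\frac{c_j}{\tau^2-\lambda_j}\delta_{1/\lambda_j}-D(-\tau^2)\,\delta_{1/\tau^2}.$$

This signed measure has total mass $L_\nu(0)=0$. Its restriction to $\theta>0$ is carried by $[\tau^{-2},1/\lambda]$ and has total variation at most $6/\tau$. Hence $\int_{\theta>0}\theta^{-\alpha}d|\nu|\le6\tau^{2\alpha-1}$.

Let $\mu_\pm$ be the positive and negative parts of $M'\tau^{1-2\alpha}\nu/6$. Their common mass is $O(\tau^{-2\alpha})$, and $G_\pm\in\mathcal G_\alpha(M)$. Lemma 7 applies because $|s/(s+\tau^2)|\le1$ on $\operatorname{Re}s\ge-\lambda/2$. The pointmasses differ by $M'\tau^{-2\alpha}/3$, which gives the order $\ell^{-5\alpha}$. ∎

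*Proof of the lower bound in Theorem 4.* Choose $\theta_0$ so that $M'=M-(1-p_0)/\theta_0>0$. Put

$$R=(\tau/(2x))^{2/3},\qquad N=xR=(x\tau^2/4)^{1/3}.$$

The difference between the two densities oscillates and could vanish at $x$. For this reason we use both $B$ and

$$\tilde B(w)=B(w)\,\frac{w-\sqrt R}{w+\sqrt R}.$$

The product $\tilde B$ is admissible and satisfies (9). Its extra zero changes $\tau$ by $o(\tau)$ and $\sum_j\zeta_j^3$ by $O(\tau)$. For either product, take $\mu_\pm=(M'/\tau)\nu_\pm$. Then $G_\pm\in\mathcal G_1(M)$, and Lemma 7 applies. By (13), it is enough to show that for one of the two products the relevant integral in (8) has modulus at least $\exp\{-(3/2+o(1))N\}$.

Consider the first integral, with the product $B$. Substitute $w^2=s+\lambda=Rz$. By (10),

$$e^{sx}B(w)=e^{-\lambda x}e^{N\Psi_n(z)},\qquad\Psi_n(z)=z-2z^{-1/2}(1+o(1)),$$

where $\Psi_n$ is analytic and the error is uniform on $|z|\ge\ell^{2/3}/R$, $|\arg z|<\pi$. The limit $\Psi(z)=z-2z^{-1/2}$ has a simple critical point at $z_0=e^{2\pi i/3}$, and $\Psi(rz_0)=z_0(r+2r^{-1/2})$ for $r>0$. By Hurwitz's theorem, $\Psi_n$ has a critical point $z_n\to z_0$.

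Deform the contour into the rays through $z_n$ and $\bar z_n$, joined by the arc $|z|=\ell^{2/3}/R$. By (10) and (12), the arc contributes $O(\exp(-c\ell^{11/12}))$. By symmetry, the two rays contribute $\pi^{-1}\operatorname{Im}I$, where $I$ is the integral of $e^{sx}D(s)\,ds$ along the upper ray.

Uniformly on that ray,

$$\operatorname{Re}\Psi_n(rz_n)=-(\tfrac12+o(1))(r+2r^{-1/2}).$$

Fix a small $\eta>0$. By (12), the range $|r-1|>\eta$ contributes $O(e^{-(3/2+c_\eta)N})$ to $I$, for some $c_\eta>0$. On $|r-1|\le\eta$, formula (11) gives $D=(4+o(1))B/w$, and

$$\Psi_n(rz_n)=\Psi_n(z_n)+\big(\tfrac34z_0+o(1)\big)(r-1)^2+O(|r-1|^3).$$

Since $\operatorname{Re}z_0<0$, we may put $r=1+u/\sqrt N$ and apply dominated convergence. This gives

$$I=(C_0+o(1))\,(R/N)^{1/2}e^{N\Psi_n(z_n)}$$

with a constant $C_0\ne0$. In particular, $|I|=\exp\{-(3/2+o(1))N\}$.

The same calculation, on the same contour, applies to $\tilde B$. The only change is the factor $(\sqrt z-1)/(\sqrt z+1)$, which has modulus at most one and equals $i/\sqrt3$ at $z_0$. The corresponding integral is therefore $\tilde I=(i/\sqrt3+o(1))I$. For large $n$ it follows that

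$$\max\{|\operatorname{Im}I|,|\operatorname{Im}\tilde I|\}\ge|I|/3,$$

as required.

In the second integral of (8), the integrand has the further factor $-1/s=-(1+o(1))/(Rz)$. This multiplies both $I$ and $\tilde I$ by $-(1+o(1))/(Rz_0)$, so the conclusion is unchanged.

In both cases, $\log\mathcal R_n(T,\mathcal C)\ge-(3+o(1))N$. Since $\tau\le(1+C\varepsilon)\tau_n$, letting $\varepsilon\downarrow0$ completes the proof. ∎

*Proof of Corollary 1.* The upper bound follows from Theorems 1 and 2, because $f_X(x)\le1/x$ and both denominators are at least $1-p^*$.

For the lower bound, use the pairs from the proof of Theorem 3 with $p_0<p^*$. Their pointmasses tend to $p_0$ and differ by a quantity of exact order $\ell^{-5\alpha/2}$. Their values of $f_X(x)$ tend to a positive limit. By the proof of the upper bound in Theorem 4, these values differ by at most $\exp(-c\ell^{5/6})$ for some $c>0$. The values of $f_{\rm c}(x)=f_X(x)/(1-p)$ therefore differ by exact order $\ell^{-5\alpha/2}$, and (13) applies. ∎
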